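# Online Learning, Stability, and Expanders in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, stochastic gradient descent (SGD) is $\mathrm{CV}_{on}$ stable and learns at rate $n^{-1/2}$. Mirror descent has the same guarantees in every 2-uniformly convex space. In the standard examples it becomes a Hilbert space recursion after a uniformly continuous change of variables. This note shows that such a change of variables need not exist. We construct a 2-uniformly convex hypothesis space on which no algorithm that factors uniformly continuously through a Hilbert space can learn, even for a linear loss.

The reason is geometric. Every sequence of bounded degree graphs with girth tending to infinity embeds coarsely into one fixed uniformly convex Banach space. Hence not every expander is a super-expander, and the sphere of a uniformly convex space need not embed uniformly into Hilbert space.

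**Contents.** 1. Learning, Stability and Geometry. 2. A Smooth Space Containing Expanders. 3. Stability beyond SGD. A. Remarks: Scope of the Results. B. From Martingales to Smooth Norms.

## 1 Learning, Stability and Geometry

We begin with definitions and with the question they lead to.

### 1.1 Basic Setting

Let $X$ be a real reflexive Banach space. The hypothesis space is $\mathcal H=X^*$, and $K$ is its unit ball. The sample $S_n=(z_0,\dots,z_{n-1})$ is drawn i.i.d. from a measure $\rho$ on a metric space $Z$. The loss $V(f,z)$ is convex in $f$, with subgradients $\nabla V(f,z)\in X$ of norm at most 1 on $K$. We write $I(f)=\mathbb E_zV(f,z)$, and $f_K$ for a minimizer of $I$ on $K$.

The space $X$ is *$L$-smooth* if
$$\|x+y\|^2+\|x-y\|^2\le 2\|x\|^2+2L\|y\|^2\qquad(x,y\in X).\tag{1}$$
This holds for some $L$ exactly when $\mathcal H$ is 2-uniformly convex. The function $\frac12\|\cdot\|^2$ then has a $2L$-Lipschitz gradient $J:X\to\mathcal H$, and
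$$\|Jx\|=\|x\|,\qquad\langle Jx,x\rangle=\|x\|^2,\qquad \tfrac12\|x+y\|^2\le\tfrac12\|x\|^2+\langle Jx,y\rangle+L\|y\|^2.\tag{2}$$
An $L$-smooth space is superreflexive, so it also has an equivalent uniformly convex norm [6].

### 1.2 Online Algorithms and Changes of Variables

**Example 1 (Mirror descent [16]).** Let $\Pi(x)=x/\max(1,\|x\|)$ and $\theta_0=0$, and set
$$f_n=J\theta_n,\qquad \theta_{n+1}=\Pi\big(\theta_n-\gamma_n\nabla V(f_n,z_n)\big).\tag{3}$$
In a Hilbert space $J$ is the identity, and (3) is projected SGD.

**Definition 1.** An algorithm is *Hilbertian* if, for each $n$, the map $S_n\mapsto f_n$ is a composition of two uniformly continuous maps
$$Z^n\xrightarrow{\ \psi_n\ }W_n\xrightarrow{\ \Psi_n\ }K,$$
where $W_n$ is a subset of a Hilbert space.

The maps and their moduli of continuity may depend arbitrarily on $n$. The definition asks only that the state be a vector in a Hilbert space, and that computing and reading it be uniformly well-posed.

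**Example 2 (Reparameterized SGD).** Let $\Psi$ map a Hilbert space into $K$, with a derivative that is bounded and uniformly continuous on bounded sets. Let $Z$ be a bounded subset of $X$ and $V(f,z)=1-\langle f,z\rangle$. Then SGD on $w\mapsto V(\Psi(w),z)$ is Hilbertian for any step sizes, with or without momentum and averaging.

**Example 3 (Classical norms).** A *uniform embedding* is an injective map that is uniformly continuous together with its inverse. If $Z$ or $K$ embeds uniformly into Hilbert space, then every algorithm that is uniformly continuous in the data is Hilbertian. The unit balls of $\ell_p$ for $1<p<\infty$ have such embeddings. So do those of uniformly convex spaces with an unconditional basis [17], and of the reflexive Schatten classes [4].

### 1.3 Stability and Expanders

Poggio, Voinea and Rosasco [21] introduced $\mathrm{CV}_{on}$ stability. It bounds
$$\mathbb E_{z_n}\big[V(f_n,z_n)-V(f_{n+1},z_n)\mid S_n\big]$$
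by a sequence $\beta_n\to0$. They also require this quantity to be positive, while we only consider its size. For SGD in a Hilbert space they obtain $\beta_n=C\gamma_n$ and relate this rate to convergence. Stability was connected to regret in [24, 25].

For norm-Lipschitz convex losses, online learnability is governed by uniform convexity, and mirror descent is nearly optimal [26]. Mirror descent can often be rewritten as gradient descent in other variables [1, 11]. This suggests a question: *up to a well-posed change of variables, does all stable online learning take place in Hilbert space?*

By Example 3, a negative answer requires a uniformly convex space whose ball does not embed uniformly into Hilbert space. Whether one exists is a long-standing problem (see [2, Ch. 9]). Without superreflexivity there are known obstructions [23].

Expanders are the natural candidate for an obstruction. A sequence of finite regular graphs $G$, of fixed degree and growing size, is an *expander with respect to* a Banach space $E$ if there is a constant $\kappa$ such that
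$$\operatorname*{avg}_{u,v\in G}\|w_u-w_v\|^2\le\kappa\operatorname*{avg}_{uv\text{ an edge}}\|w_u-w_v\|^2\tag{4}$$
for all graphs in the sequence and all $w:G\to E$. Ordinary expanders are those for which this holds in Hilbert space. *Super-expanders* are those for which it holds in every uniformly convex space.

Inequality (4) excludes a *coarse embedding*, that is, a family of 1-Lipschitz maps with $\|w_u-w_v\|\ge\alpha(d(u,v))$ for a single function $\alpha$ tending to infinity. Such embeddings into uniformly convex spaces were studied by Kasparov and Yu [7]. The closest earlier results are these.

- Every expander satisfies (4) in $\ell_p$ [13] and in uniformly curved spaces [20]. No expander embeds coarsely into a space whose ball embeds uniformly into Hilbert space [18].
- Super-expanders exist, by Lafforgue [10] and by Mendel and Naor [14]. The latter paper asks whether every expander is a super-expander.
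- Expanders embed coarsely into certain reflexive spaces that are not uniformly convex [3]. Those of large girth embed into certain nonlinear CAT(0) spaces [8, 15].

To our knowledge, no expander was known to violate (4) in a uniformly convex space. We show that every expander with girth tending to infinity does.

## 2 A Smooth Space Containing Expanders

Throughout, $C$ denotes absolute constants that may change from line to line. A normed space is *$c$-Euclidean* if its Banach–Mazur distance to a Hilbert space is at most $c$.

**Theorem 1.** *Let $\omega:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There is a separable Banach space $X$ with the following properties.*

1. *$X$ is $L$-smooth for an absolute constant $L$.*
2. *Every $n$-dimensional subspace of $X$ is $C\omega(n)$-Euclidean.*
3. *For all integers $\Delta\ge3$ and $R\ge1$ there are $g=g(\Delta,R)$ and $B=B(\Delta,R)$ as follows. Every finite graph $G$ of maximum degree at most $\Delta$ and girth at least $g$ admits unit vectors $(x_v)_{v\in G}$ in $X$ with*
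$$\|x_u-x_v\|\le\frac C{\sqrt R}\ \text{ if }d(u,v)=1,\qquad \|x_u-x_v\|\ge\frac1C\ \text{ if }d(u,v)\ge R,\qquad\Big\|\sum_vx_v\Big\|\le B\sqrt{|G|}.$$
4. *Every sequence of finite connected graphs with bounded degree and girth tending to infinity embeds coarsely into $X$.*

The vectors $x_u$ will be multiples of the Gaussian bumps
$$b_u(v)=e^{-d(u,v)^2/R^2}.$$
On a tree we find a Hilbert norm, invariant up to a constant, in which adjacent bumps are close. A graph of large girth inherits this norm on small sets of vertices. We then average over many meanings of "small", using the $\ell_2$ norm at the last scale. The weight of that scale can be made negligible, because Gaussian decay beats the exponential growth of the graph.

### 2.1 Setting and Preliminary Facts

Fix $\Delta$ and $R$, and put
$$D=\sum_{n\ge0}\Delta^ne^{-n^2/R^2},\qquad\delta=\frac1{D\sqrt R}.$$
In every graph of maximum degree at most $\Delta$ we have $\|b_u\|_2\le\|b_u\|_1\le D$.

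Let $F$ be a finite tree with root $o$, and write $v^-$ for the parent of $v$. For a complex number $\lambda$ with $r=|\lambda|<1$, and for $h:F\to\mathbb C$, define
$$\|h\|_{\lambda,o}^2=|h(o)|^2+\frac1{1-r^2}\sum_{v\ne o}|h(v)-\lambda h(v^-)|^2 .$$
This equals $h^*Q_{\lambda,o}^{-1}h$, where
$$Q_{\lambda,o}(u,v)=\lambda^{d(u,u\wedge v)}\,\bar\lambda^{\,d(v,u\wedge v)}\tag{5}$$
and $u\wedge v$ is the nearest common ancestor. Indeed, (5) is the covariance of the process
$$\zeta_o=\chi_o,\qquad \zeta_v=\lambda\zeta_{v^-}+\sqrt{1-r^2}\,\chi_v$$
driven by orthonormal variables $\chi_v$. The diagonal of (5) is 1, so $|h(v)|\le\|h\|_{\lambda,o}$ for all $v$.

The first lemma is the estimate behind the uniformly bounded representations of Pytlik and Szwarc [22].

**Lemma 1.** *If $|1-\lambda^2|\le3(1-r^2)$, then $Q_{\lambda,o}\preceq102\,Q_{\lambda,o'}$ for any two roots $o,o'$.*

*Proof.* Let $\|h\|_{\lambda,o}=1$. Let $h_0,\dots,h_n$ be the values of $h$ along the path from $o$ to $o'$, and put $e_i=h_i-\lambda h_{i-1}$. Then $\sum|e_i|^2\le1-r^2$ and $h_i=\lambda^ih_0+\sum_{j\le i}\lambda^{i-j}e_j$. Young's inequality gives
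$$\Big(\sum_i|h_i|^2\Big)^{1/2}\le\frac1{\sqrt{1-r^2}}+\frac{\sqrt{1-r^2}}{1-r}\le\frac3{\sqrt{1-r^2}}.$$
Since $h_{i-1}-\lambda h_i=(1-\lambda^2)h_{i-1}-\lambda e_i$, we obtain
$$\sum_i|h_{i-1}-\lambda h_i|^2\le100(1-r^2).$$
Vertices off the path keep their parents when the root moves, and $|h(o')|\le1$. Thus $\|h\|^2_{\lambda,o'}\le102$. Taking inverses gives the claim. ∎

Let $T$ be the infinite $\Delta$-regular tree. The next lemma averages the kernels (5) along a contour. The use of contour integrals over analytic families of representations to produce rapidly decaying functions goes back to [5, 22].

**Lemma 2.** *There is a Hilbert norm $\nu$ on the real space $\ell_2(T)$ such that:*

*(a) $\max\big(\delta\|h\|_2,\ \tfrac12\|h\|_\infty\big)\le\nu(h)\le2\|h\|_2$.*

*(b) $\nu(h\circ\sigma)\le C\nu(h)$ for every automorphism $\sigma$ of $T$.*

*(c) $\nu(b_u)\le C$, and $\nu(b_u-b_v)\le C/\sqrt R$ for every edge $uv$.*

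*(d) If the dual norm is written $\nu^*(\mu)^2=\langle\mu,\Gamma\mu\rangle$, then $\sup_{d(u,v)>t}|\Gamma(u,v)|\to0$ as $t\to\infty$.*

*Proof.* For $n\ge0$ we have
$$e^{-n^2/R^2}=\pi^{-1/2}\int_{\mathbb R}e^{-w^2+2iwn/R}\,dw .$$
Move the contour to $w=\xi+i|\xi|/2$, $\xi\in\mathbb R$. This is allowed because the integrand has Gaussian decay between the two contours. On the new contour $|e^{-w^2}|=e^{-3\xi^2/4}$ and $|dw/d\xi|=\sqrt5/2$. Hence
$$e^{-n^2/R^2}=\mathbb E_\xi\big[a(\xi)\lambda(\xi)^n\big],\qquad\lambda(\xi)=e^{(2i\xi-|\xi|)/R},\tag{6}$$
where $\xi\sim N(0,2/3)$ and $|a(\xi)|=\sqrt{5/3}$.

If $\operatorname{Re}y>0$, then $|1-e^{-y}|\le\frac{|y|}{\operatorname{Re}y}(1-e^{-\operatorname{Re}y})$. So for $\lambda=\lambda(\xi)$ with $\xi\neq0$,
$$|1-\lambda|\le\sqrt5(1-r),\qquad|1-\lambda^2|\le\sqrt5(1-r^2),\qquad1-r\le|\xi|/R.\tag{7}$$
In particular, Lemma 1 applies to all these $\lambda$.

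Fix an end of $T$ and let parents point towards it. Formula (5) then defines a kernel $Q_\lambda$ on $T$. Its restriction to a finite subtree is the kernel of that subtree rooted at its top vertex. Put $Q=\mathbb E_\xi Q_{\lambda(\xi)}$. This kernel is positive semidefinite with diagonal 1, and it is real by the symmetry $\xi\mapsto-\xi$. Define
$$\nu_0(h)=\sup\big\{\langle\mu,h\rangle:\ \mu\text{ finitely supported},\ \|\mu\|_2^2+\langle\mu,Q\mu\rangle\le1\big\},$$
$$\nu(h)^2=\nu_0(h)^2+\delta^2\|h\|_2^2 .$$
Since $\nu_0$ is dual to an inner product norm, $\nu$ is a Hilbert norm. We have $\|h\|_\infty/\sqrt2\le\nu_0(h)\le\|h\|_2$, which gives (a).

Composing $Q$ with an automorphism amounts to changing the end. On each finite subtree this only changes the root, so Lemma 1 gives (b).

The automorphisms that fix the end preserve $\nu$ exactly, and they act transitively on vertices. The operator $\Gamma$ is bounded by (a), so each of its rows lies in $\ell_2$. These two facts give (d).

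For (c), take a finitely supported real $\mu$ and a finite subtree containing $u$, $v$ and the support of $\mu$. On this subtree put $h_u=\lambda^{d(u,\cdot)}$. The definition of the norm and (7) give
$$\|h_u\|_{\lambda,u}=1,\qquad\|h_u-h_v\|_{\lambda,u}^2=|1-\lambda|^2+\frac{|1-\lambda^2|^2}{1-r^2}\le\frac{15|\xi|}R .$$
By (6), Lemma 1 and the Cauchy–Schwarz inequality,
$$|\langle\mu,b_u-b_v\rangle|\le C\,\mathbb E_\xi\Big[\sqrt{|\xi|/R}\;\langle\mu,Q_{\lambda(\xi)}\mu\rangle^{1/2}\Big]\le\frac C{\sqrt R}\langle\mu,Q\mu\rangle^{1/2}.$$
In the same way $|\langle\mu,b_u\rangle|\le C\langle\mu,Q\mu\rangle^{1/2}$. Finally, $\delta\|b_u\|_2\le1/\sqrt R$. ∎

### 2.2 Graphs of Large Girth

Given a finite graph of maximum degree at most $\Delta$, attach infinite trees to make it $\Delta$-regular, and add a disjoint copy of $T$. This creates no cycles and does not change distances between the original vertices. In Sections 2.2–2.4, $G$ denotes the resulting infinite graph.

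Let $A\subset G$ be finite. A map $\pi:A\to T$ is an *$r$-map* if $d(\pi a,\pi a')=d(a,a')$ whenever either side is at most $r$. Such a map is injective. Its *size* is $|A|$. The next lemma is the usual back-and-forth argument of Ehrenfeucht–Fraïssé games.

**Lemma 3.** *Let $r\ge1$ be an integer and let the girth of $G$ exceed $8r$. Every $4r$-map extends, by at most one point, to an $r$-map whose domain contains a prescribed vertex of $G$. The same holds for the range and a prescribed vertex of $T$.*

*Proof.* The two cases are symmetric, so let $v\in G$. If $d(v,A)>r$, send $v$ to any vertex at distance more than $r$ from $\pi A$.

Otherwise choose $a_0\in A$ with $d(v,a_0)\le r$. The balls of radius $2r$ about $a_0$ and $\pi a_0$ are both isometric to a ball in $T$. The map $\pi$ sends the points of $A$ in the first ball isometrically onto the points of $\pi A$ in the second. An isometry between finite subsets of a regular tree extends to their convex hulls, and then to an automorphism. So this restriction of $\pi$ extends to an isometry between the two balls.

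Send $v$ to its image under that isometry. The points of $A$ outside the first ball are at distance more than $r$ from $v$, and the same holds on the side of $T$. ∎

Let $k\ge2$ be an integer, to be chosen later. We fix the remaining parameters in the following order.

- Put $m=\lceil\delta^{-2}\rceil$ and $\Lambda=\sqrt{m+1}/\delta$. These do not depend on $k$.
- Put $s_0=1$ and $s_{j+1}=ks_j+\lceil4\Lambda^4s_j^2\rceil$. Put $s=s_m+2$, and note that $s\ge R$.
- By Lemma 2(d), choose an integer $r_0\ge R$ such that $|\Gamma(u,v)|\le1/s$ whenever $d(u,v)>r_0$.
- Put $\ell=sr_0$ and $g=4^{s+1}\ell$.

Assume from now on that the girth is at least $g$. Call a map of size $i\le s$ *admissible* if it is a $4^{s-i}\ell$-map. The empty map is admissible. By Lemma 3, an admissible map of size less than $s$ can be extended admissibly to any vertex on either side. Admissible maps and their restrictions are $\ell$-maps.

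For an $\ell$-map $\pi:A\to T$ and $\varphi\in\ell_2(G)$, define
$$N_\pi(\varphi)=\min\{\nu(h):h\circ\pi=\varphi\text{ on }A\}=\max\{\langle\mu,\varphi\rangle:\mu\in\mathbb R^A,\ \nu^*(\pi_*\mu)\le1\},$$
where $\pi_*\mu$ is $\mu$ transported to $\pi A$. This is a Hilbert seminorm, and it can only increase when $\pi$ is extended. Correcting a function $h$ on $\pi A$ shows that
$$N_\pi(\varphi)\le\nu(h)+2\|\varphi-h\circ\pi\|_{\ell_2(A)}\qquad\text{for all }h\in\ell_2(T).\tag{8}$$

**Lemma 4.** *If $\pi$ and $\pi'$ are $\ell$-maps with the same domain $A$, and $|A|\le s$, then $N_\pi\le CN_{\pi'}$.*

*Proof.* Partition $A$ into clusters by joining points at distance at most $r_0$. Each cluster has diameter at most $\ell$. So on each cluster, $\pi$ and $\pi'$ differ by an automorphism of $T$. Under either map, the images of distinct clusters are more than $r_0$ apart.

Write $\mu=\sum_c\mu_c$ according to the clusters. By the choice of $r_0$,
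$$\Big|\nu^*(\pi_*\mu)^2-\sum_c\nu^*(\pi_*\mu_c)^2\Big|\le\frac{\|\mu\|_1^2}s\le\|\mu\|_2^2 ,$$
and likewise for $\pi'$. Apply the dual of Lemma 2(b) to each cluster, and then use $\|\mu\|_2\le2\nu^*(\pi_*\mu)$:
$$\nu^*(\pi'_*\mu)^2\le C\big(\nu^*(\pi_*\mu)^2+\|\mu\|_2^2\big)\le C\nu^*(\pi_*\mu)^2 .$$
The dual formula for $N_\pi$ gives the claim. ∎

### 2.3 The Norm

For $0\le j<m$, let $P_j(\varphi)$ be the supremum of $N_\pi(\varphi)$ over all $\ell$-maps of size at most $s_j$. Put $P_m(\varphi)=2\|\varphi\|_2$, and define
$$\|\varphi\|_G^2=\frac1{m+1}\sum_{j=0}^mP_j(\varphi)^2 .$$
By Lemma 2(a) and (8), each $P_j$ lies between $\frac12\|\cdot\|_\infty$ and $2\|\cdot\|_2$. Hence
$$\tfrac12\|\varphi\|_\infty\le\|\varphi\|_G\le2\|\varphi\|_2\le\sqrt{m+1}\,\|\varphi\|_G.\tag{9}$$

**Lemma 5.** *(a) We have $\|b_u\|_G\le C$, and $\|b_u-b_v\|_G\le C/\sqrt R$ for every edge $uv$.*

*(b) There is an absolute constant $C_0$ such that, if $k\ge C_0^{\,n}$, every subspace of dimension at most $n$ is $C$-Euclidean for $\|\cdot\|_G$.*

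*Proof.* (a) Let $\pi$ be an $\ell$-map with domain $A$, where $|A|\le s_m$. Choose an admissible map $\pi'$ on $A\cup\{u,v\}$. For $a\in A$, the distances $d(u,a)$ and $d(\pi'u,\pi'a)$ are either equal or both greater than $\ell\ge sR$. Thus
$$|b_u(a)-b_{\pi'u}(\pi'a)|\le e^{-s^2},$$
and likewise for $v$. Lemma 4, inequality (8) and Lemma 2(c) give
$$N_\pi(b_u-b_v)\le C\big(R^{-1/2}+\sqrt s\,e^{-s^2}\big)\le C/\sqrt R,\qquad N_\pi(b_u)\le C .$$
This controls the levels $j<m$. The level $j=m$ contributes at most $16D^2/(m+1)\le16/R$ to either squared norm.

(b) Take any $k$ vectors $\varphi_1,\dots,\varphi_k$. For each $j<m$ and each $i$, choose a map that attains $P_j(\varphi_i)$ within a factor 2. For fixed $j$, the union of their domains has at most $ks_j\le s_{j+1}$ points. Let $\pi_j$ be an admissible map on this union. Then $P_j(\varphi_i)\le CN_{\pi_j}(\varphi_i)$ by Lemma 4, while $N_{\pi_j}\le P_{j+1}$ everywhere.

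It follows that the Hilbert norm
$$H^2=\frac1{m+1}\Big(\sum_{j<m}N_{\pi_j}^2+P_m^2\Big)$$
satisfies $H\le\sqrt2\|\cdot\|_G$ everywhere, and $\|\varphi_i\|_G\le C'H(\varphi_i)$ for all $i$, with $C'$ absolute.

Now let the $\varphi_i$ form a $\frac1{4C'}$-net of the unit sphere of the subspace. Such a net needs at most $(1+8C')^n$ points. Then $H\ge\frac1{2C'}$ on that whole sphere. ∎

### 2.4 Smoothness

We now bound martingales of arbitrary length. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. A *martingale* here is a finite sum $M=\sum_t\varepsilon_td_t$ in which the vector $d_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Put $\tau=1/(s\Lambda^2)$.

**Lemma 6.** *Suppose that, surely, $\|d_t\|_G\le\tau$ for all $t$ and $\sum_t\|d_t\|_G^2\le2$. Then $\mathbb E\|M\|_G^2\le C$.*

*Proof.* Fix $j<m$ and put $\eta=1/(s_j\Lambda)$. We construct a companion martingale $\hat M=\sum_t\varepsilon_t\hat d_t$ on the tree, together with an increasing sequence of admissible maps $\pi_t$. A vertex of $G$ or $T$ is *matched* at step $t$ if it lies in the domain or range of $\pi_t$.

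Start with $\pi_1$ empty. At step $t$, let $\hat d_t\in\ell_2(T)$ be the minimizer in the definition of $N_{\pi_t}(d_t)$. The *mass* of $v\in G$ after this step is $\sum_{i\le t}d_i(v)^2$. The mass of a vertex of $T$ is defined in the same way from the $\hat d_i$. Obtain $\pi_{t+1}$ by extending $\pi_t$ to every vertex, on either side, whose mass is at least $\eta^2$. Both $\pi_t$ and $\hat d_t$ depend only on the signs before $\varepsilon_t$.

By (8), (9) and Lemma 2(a),
$$\|d_t\|_2\le\Lambda\|d_t\|_G,\qquad\|\hat d_t\|_2\le\nu(\hat d_t)/\delta\le2\|d_t\|_2/\delta\le\Lambda\|d_t\|_G .$$
The total mass is therefore at most $4\Lambda^2$. So at most $4\Lambda^2/\eta^2\le s_{j+1}-s_j$ extensions occur, and all of them are available. Since $\nu$ is a Hilbert norm,
$$\mathbb E\,\nu(\hat M)^2=\sum_t\mathbb E\,N_{\pi_t}(d_t)^2\le\sum_t\mathbb E\,P_{j+1}(d_t)^2.\tag{10}$$

Next we bound what a vertex accumulates before it is matched. Put
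$$Y(v)=\sum_t\varepsilon_td_t(v)\,\mathbf 1\{v\text{ is unmatched at step }t\},$$
and define $\hat Y$ on $T$ in the same way. Each $Y(v)$ and each $\hat Y(v)$ is a scalar martingale. Its quadratic variation is at most $\eta^2+(\Lambda\tau)^2\le2\eta^2$, and all these quadratic variations sum to at most $4\Lambda^2$. Burkholder's inequality bounds the fourth moment of a scalar martingale by $C$ times the second moment of its quadratic variation. Summing over vertices gives
$$\mathbb E\|Y\|_\infty^4+\mathbb E\|\hat Y\|_\infty^4\le C\eta^2\Lambda^2=C/s_j^2.\tag{11}$$

Fix an outcome of the signs and a set $A\subset G$ with $|A|\le s_j$. Extend the final map to an admissible map $\pi$ whose domain contains $A$. Let $v\in A$. At each step, either $v$ and $\pi v$ are matched to each other, in which case $d_t(v)=\hat d_t(\pi v)$, or both are unmatched. Hence
$$M(v)-\hat M(\pi v)=Y(v)-\hat Y(\pi v).$$
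Apply (8) to the restriction of $\pi$ to $A$, and use Lemma 4 to pass to any other $\ell$-map on $A$. Since $A$ was arbitrary,
$$P_j(M)\le C\nu(\hat M)+C\sqrt{s_j}\,\big(\|Y\|_\infty+\|\hat Y\|_\infty\big).$$
With (10) and (11), this yields
$$\mathbb E\,P_j(M)^2\le C\sum_t\mathbb E\,P_{j+1}(d_t)^2+C\qquad(j<m).$$
At the top level, $\mathbb E\,P_m(M)^2=\sum_t\mathbb E\,P_m(d_t)^2$. Averaging over $j$ gives
$$\mathbb E\|M\|_G^2\le C\sum_t\mathbb E\|d_t\|_G^2+C\le C.\qquad∎$$

Lemma 7 in Appendix B now applies. It gives a norm on $\ell_2(G)$ that is $L$-smooth and $C$-equivalent to $\|\cdot\|_G$, with $L$ and $C$ absolute. Denote the resulting space by $E_{\Delta,R,G}$.

### 2.5 Proof of Theorem 1

For each pair $(\Delta,R)$, choose $n_0$ with $\omega(n_0)\ge\sqrt{m+1}$, and take $k\ge C_0^{\,n_0}$. This is not circular, because $m$ does not depend on $k$. The choice determines $g=g(\Delta,R)$.

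Let $X$ be the $\ell_2$-sum of the countably many spaces $E_{\Delta,R,G}$. The sum runs over all $\Delta$, all $R$, and all finite graphs $G$ of maximum degree at most $\Delta$ and girth at least $g(\Delta,R)$.

*Property 1.* Inequality (1) passes to $\ell_2$-sums.

*Property 2.* In a single summand, a subspace of dimension at most $n$ is $C\omega(n)$-Euclidean. For $n\le n_0$ this follows from Lemma 5(b), and for $n>n_0$ from (9). Given an $n$-dimensional subspace of $X$, choose such a Hilbert norm on its projection to each summand, and take the $\ell_2$-sum of these norms.

*Property 3.* In $E_{\Delta,R,G}$ we have $1/C\le\|b_v\|\le C$. Put $x_v=b_v/\|b_v\|$. For an edge $uv$,
$$\|x_u-x_v\|\le2\|b_u-b_v\|/\|b_u\|\le C/\sqrt R .$$
If $d(u,v)\ge R$, assume that $\|b_u\|\le\|b_v\|$. Then $x_u(u)-x_v(u)\ge(1-e^{-1})/\|b_u\|$, and (9) gives the lower bound.

The symmetric matrix $(b_v(w))$ has nonnegative entries and row sums at most $D$, so its norm on $\ell_2$ is at most $D$. Summing over the vertices of the finite graph, we get $\|\sum_vx_v\|\le CD\sqrt{|G|}$.

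*Property 4.* Let $G$ belong to the sequence, and let $\Delta\ge3$ bound the degrees. Consider the integers $i\ge1$ such that $4^i\le\operatorname{diam}G$ and $g(\Delta,4^i)\le\operatorname{girth}G$. Map $v$ to the vector whose component in $E_{\Delta,4^i,G}$ is $x_v$ for each such $i$. Every edge then has squared length at most $C\sum_i4^{-i}\le C$.

Fix $N$. Only finitely many graphs of the sequence have girth less than $\max_{i\le N}g(\Delta,4^i)$. Suppose that $d(u,v)$ exceeds their diameters and also $4^N$. Then the components $i=1,\dots,N$ are all present, and the images of $u$ and $v$ are at distance at least $\sqrt N/C$. After rescaling, this is a coarse embedding. ∎

## 3 Stability beyond SGD

Let $X$ be the space of Theorem 1, so that $\mathcal H=X^*$ is 2-uniformly convex. We use the theorem of Lubotzky, Phillips and Sarnak [12] that there are expanders of fixed degree whose girth tends to infinity. By property 4, these expanders embed coarsely into $X$. They do so also for an equivalent uniformly convex norm on $X$.

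### 3.1 Stability of Mirror Descent

The space $\mathcal H$ supports the same stability and learning rates as a Hilbert space. The argument is the standard one [16, 26].

**Theorem 2.** *The iterates (3) satisfy $|V(f_n,z)-V(f_{n+1},z)|\le4L\gamma_n$ for every $z$. For $\gamma_t=(t+1)^{-1/2}$, every data sequence and every $f\in K$,*
$$\sum_{t<n}\big[V(f_t,z_t)-V(f,z_t)\big]\le(2+2L)\sqrt n .$$
*In particular, the average $\bar f_n$ of $f_0,\dots,f_{n-1}$ satisfies $\mathbb E\,I(\bar f_n)-I(f_K)\le(2+2L)/\sqrt n$ for every $\rho$.*

*Proof.* We have $\|\theta_{n+1}-\theta_n\|\le2\gamma_n$, and $J$ is $2L$-Lipschitz. This proves the first claim.

The function $\Phi(\theta)=\frac12\|\theta\|^2-\langle f,\theta\rangle+\frac12$ takes values in $[0,2]$ on the unit ball. Outside the ball it increases along rays, so $\Phi\circ\Pi\le\Phi$. By convexity of the loss and (2),
$$V(f_t,z_t)-V(f,z_t)\le\frac{\Phi(\theta_t)-\Phi(\theta_{t+1})}{\gamma_t}+L\gamma_t .$$
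The sum over $t<n$ is at most $2/\gamma_{n-1}+L\sum_{t<n}\gamma_t$. The last claim follows by taking expectations and using Jensen's inequality. ∎

### 3.2 Failure of Hilbertian Algorithms

Let $Z$ be the unit sphere of $X$ and $V(f,z)=1-\langle f,z\rangle$. For this loss the algorithm of Theorem 2 is Lipschitz in the data. The trivial hypothesis $f=0$ has excess risk at most 1. In the worst case, no Hilbertian algorithm improves on it.

**Theorem 3.** *For every Hilbertian algorithm and every $n$,*
$$\sup_\rho\ \mathbb E\big[I(f_n)-I(f_K)\big]\ge1 .$$

*Proof.* For each $R$, take a graph $G$ from the expander sequence of [12] with girth at least $g(\Delta,R)$ and $|G|\ge R\,B(\Delta,R)^2$. The vectors $x_v$ of Theorem 1 then have a mean $\bar x$ of norm at most $R^{-1/2}$. Put
$$w_v=\psi_n(x_v,\dots,x_v),\qquad f^v=\Psi_n(w_v).$$

Let $R\to\infty$. Since $\psi_n$ is uniformly continuous, the maximum of $\|w_u-w_v\|$ over edges tends to 0. By (4) in Hilbert space, so does the average of $\|w_u-w_v\|^2$ over all pairs. Since $\Psi_n$ is uniformly continuous and bounded, $\operatorname{avg}_{u,v}\|f^u-f^v\|\to0$. Therefore
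$$\operatorname*{avg}_v\,\langle f^v,x_v\rangle\le\operatorname*{avg}_{u,v}\|f^v-f^u\|+\|\bar x\|\longrightarrow0.\tag{12}$$
When $\rho$ is the point mass at $x_v$, we have $I(f_K)=0$, and the algorithm has risk $1-\langle f^v,x_v\rangle$. ∎

### 3.3 Geometric Consequences

**Theorem 4.** *(a) Neither the unit sphere of $X$ nor that of $\mathcal H$ embeds uniformly into a Hilbert space.*

*(b) Let $(G_i)$ be $\Delta$-regular graphs with $\Delta\ge3$ and $|G_i|\to\infty$, having $o(|G_i|)$ cycles of each fixed length. Then $(G_i)$ is not an expander with respect to $X$ or to $\mathcal H$. In particular, it is not a super-expander.*

*Proof.* (a) If either sphere embedded uniformly, the algorithm $z_0\mapsto Jz_0$ would be Hilbertian. But $\langle Jx_v,x_v\rangle=1$, which contradicts (12).

(b) Fix $R$. Delete one edge from each cycle of length less than $g(\Delta,R)$, and apply Theorem 1 to the remaining graph. Only $o(|G_i|)$ edges were deleted, so the average of $\|x_u-x_v\|^2$ over the edges of $G_i$ is at most $C/R+o(1)$. The same holds for the vectors $Jx_v$.

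On the other hand, the averages over all pairs of $\|x_u-x_v\|$ and of $\|Jx_u-Jx_v\|$ are both at least
$$\operatorname*{avg}_{u,v}\big(1-\langle Jx_u,x_v\rangle\big)\ge1-\|\bar x\|=1-o(1).$$
So (4) forces $\kappa\ge R/C$, and $R$ was arbitrary. ∎

**Remark 1.** Part (b) covers the Ramanujan graphs of [12]. It also covers random regular graphs, whose expected number of cycles of each fixed length is bounded. It shows that every super-expander must have many short cycles.

**Remark 2.** Expanders do not embed coarsely into uniformly curved spaces, a class that includes the subquotients of $\theta$-Hilbertian spaces [20]. Thus $X$ is superreflexive but not uniformly curved, which answers a question of Pisier [20].

## A Remarks: Scope of the Results

- The first two properties in Theorem 1 are sharp in the following sense. If $\omega$ were bounded, or if $X$ were also 2-uniformly convex, then $X$ would be isomorphic to a Hilbert space by Kwapień's theorem [9]. It could then contain no expanders.

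- The girth threshold $g(\Delta,R)$ is very large. We claim no useful rate for the coarse embedding.

- Theorem 3 concerns guarantees that are uniform over distributions. It does not exclude consistency for each fixed $\rho$. It also says nothing about algorithms that pass through a Hilbert space by maps that are not uniformly continuous.

## B From Martingales to Smooth Norms

The following is a variant of Pisier's renorming argument [19]. We include the proof because the constants must not depend on $\tau$.

**Lemma 7.** *Let $E$ be a Banach space, $c\ge1$ and $0<\tau\le1$. Suppose that $\mathbb E\|M\|\le c$ for every martingale with $\|d_t\|\le\tau$ and $\sum_t\|d_t\|^2\le2$. Then $E$ has an equivalent $L$-smooth norm, where $L$ and the equivalence constant depend only on $c$.*

*Proof.* Consider any martingale with steps of norm at most $\tau$. Cut it into epochs, ending an epoch as soon as its sum of squared step norms reaches 1. At most $1+\sum_t\|d_t\|^2$ epochs are started. Given the past, each one contributes an expected norm of at most $c$. Hence
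$$\mathbb E\|M\|\le c+c\,\mathbb E\sum_t\|d_t\|^2 .$$

Define
$$U(x)=\sup_M\ \mathbb E\Big[\|x+M\|-c\sum_t\|d_t\|^2\Big],$$
where the supremum is over all such martingales. The function $U$ is even, convex and 1-Lipschitz, and $\|x\|\le U(x)\le\|x\|+c$. Starting a martingale with the step $\pm y$ shows that
$$U(x+y)+U(x-y)\le2U(x)+2c\|y\|^2\tag{13}$$
whenever $\|y\|\le\tau$. So for any $y$, the function $t\mapsto U(x+ty)-ct^2\|y\|^2$ is locally concave, and therefore concave. Thus (13) holds for all $y$.

Let $|\cdot|$ be the norm with unit ball $\{U\le2c\}$. This set lies between the original balls of radii $c$ and $2c$. Fix $x$ with $|x|=1$, and a subgradient $p$ of $U$ at $x$. Then $\|p\|\le1$ and $p(x)\ge U(x)-U(0)\ge c$.

If $p(h)=0$, then $U(x-h)\ge U(x)=2c$, and (13) gives $U(x+h)\le2c(1+\|h\|^2)$. By convexity along rays, $U(w)\ge c(1+|w|)$ whenever $|w|\ge1$. Hence
$$|x+h|\le1+2\|h\|^2 .$$

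Write a general $y$ as $ax+h$ with $a=p(y)/p(x)$. Both $|a|$ and $\|h\|$ are $O_c(|y|)$. If $|y|$ is below a suitable constant depending on $c$, then $|a|\le\frac12$, and homogeneity gives
$$|x\pm y|\le1\pm a+O_c(|y|^2).$$
Squaring and adding gives (1). For larger $|y|$, inequality (1) follows from the triangle inequality. ∎
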